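# Removing Profit Estimation Error to All Orders in the Newsvendor Model and in Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that one sample can be used both to choose a decision and to estimate its expected profit, with a bias smaller than every power of the sample size $n$. In particular, we study the Sample Average Approximation (SAA) solution of an arbitrary stochastic linear program, a class that includes the Newsvendor Model with discrete demand and the contextual Newsvendor Model. Our estimator is a cross validation in which held-out observations are replaced by copies of other observations, extrapolated to zero replacements. For a problem of fixed size, it calls an SAA solver $O(\log^4 n)$ times and has bias at most $n^{-\log n+O(1)}$, uniformly over all distributions with bounded expected profit. No density, unique optimum, or nondegeneracy is needed. Under a standard growth condition, the estimator has the same limiting distribution as the sample mean profit of the true optimal decision. A second estimator has bias at most $n^{O(1)}e^{-n/5}$. We also prove that smoothness cannot replace piecewise linearity: there is an infinitely differentiable concave program in two variables for which every estimator has worst-case bias at least $1/(25n)$. The same construction shows that our bound on the admissible problem size is sharp up to a logarithmic factor.

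**Key words:** Newsvendor, estimation error, sample average approximation, cross validation, stochastic programming

## 1. Introduction

In this paper we ask how far the bias in a data-driven profit estimate can be reduced when nothing is known about the distribution of the data. In particular, a decision maker solves an SAA problem using all $n$ observations, and then wishes to forecast the expected profit of the resulting decision from the same observations. The optimal value of the SAA problem is too optimistic for this purpose.

Our starting point is Siegel and Wagner (2023). For a Newsvendor with price $p$, cost $c$, and a smooth demand density $f$, they show that the optimism equals $c(1-c/p)/(nf(y^*))+o(1/n)$, where $y^*$ is the optimal order. They remove the leading term by estimating $f(y^*)$. They leave open the theory for discrete demand, for contextual models, and for general optimization problems. In these settings there may be no density to estimate, and near ties can raise the optimism to order $n^{-1/2}$.

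We treat these settings with one estimator that needs no formula for the bias. Suppose that we delete $j$ observations and count $j$ others twice. The deleted observations give an unbiased estimate of the profit of the resulting decision whenever $j\ge1$, and our target is the case $j=0$. We prove that the expected profit, as a function of $j$, is approximated by polynomials at a geometric rate, for every distribution. It can therefore be extrapolated to zero with very small error.

### 1.1. Contributions

Our main results are as follows, where $d$ is the number of decision variables and $m$ bounds the numbers of constraints and of linear pieces.

- For every stochastic linear program and every distribution, an estimator of order $L\le\sqrt{n/32}$ uses at most $80L^2$ SAA solves and has bias at most $3n^{5d}m^{2d}2^{-L}$ times the scale of the expected profit. A second estimator has bias at most $n^{5d+1}m^{2d}e^{-n/5}$ on the same scale (Theorem 1).
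- For bounded profits and $L$ large enough for this bound to be informative, the first estimator has root mean squared error $O(L/\sqrt n)$. Under a growth condition, all orders of bias can be removed with no increase in asymptotic variance (Theorem 2 and Corollary 1).
- For one fixed smooth concave program in two variables, no estimator has bias $o(1/n)$ uniformly over distributions. The same lower bound holds for linear programs with $d\log(nm)$ of order $n\log n$, whereas the bias can be made exponentially small when this quantity is a small multiple of $n$ (Theorem 3).
- The same estimator removes all orders of bias for finite decision sets, one-dimensional concave programs, strongly concave programs, and kernel or nearest-neighbor contextual orders (Proposition 4).

### 1.2. Literature Review

Kleywegt et al. (2002) discuss the bias of SAA for discrete optimization. Siegel and Wagner (2021, 2023) correct the leading bias term for the parametric and nonparametric Newsvendor. Giessing and He (2019) give a first-order correction for quantile regression, and Ito et al. (2018) and Gupta et al. (2024) give perturbation-based corrections under Gaussian or nearly Gaussian noise. The closest general result is the Optimizer's Information Criterion of Iyengar et al. (2023). It covers many decision rules, including contextual ones, and attains bias $o(1/n)$ with a single solve under regularity conditions that provide an influence-function expansion. We use more solves, and obtain bounds that are of all orders and uniform over distributions. We know of no earlier guarantee of this kind for stochastic linear programs. Shah and Li (2026) study the variance cost of unbiased holdout evaluation when the best of several candidates is selected.

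Each part of our estimator has precedents. Efron (1983) trains on samples with repetitions and tests on the omitted points, and Burman (1989) corrects the leading bias of cross validation. Extrapolation underlies the generalized jackknife (Schucany et al. 1971) and simulation-extrapolation (Cook and Stefanski 1994). Well-conditioned extrapolation with Chebyshev-like nodes appears in Low et al. (2019). Jiao and Han (2020) show, in the binomial model, that the gain from the jackknife is limited by the smoothness of the target. Lee and Böhme (2025) obtain exponentially small bias for a particular target, the expected missing mass.

Our proofs borrow the ghost sample of Vapnik and Chervonenkis (1971), the bound on integer threshold weights of Muroga et al. (1961), the perturbation method of Charnes (1952), the compression argument of Littlestone and Warmuth (1986), and the secret-sharing scheme of Shamir (1979). We prove the versions that we need.

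**Paper Outline:** Section 2 introduces the model. Section 3 defines the estimators and bounds their bias and sampling error. Section 4 examines a two-point demand distribution. Section 5 gives the impossibility result, Section 6 treats other decision rules, and Section 7 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

A decision $\theta\in\Theta$ earns profit $r(\theta,Z)$, where $Z$ has an unknown distribution $P$ on an arbitrary measurable space. We assume that $\sup_\theta E|r(\theta,Z)|<\infty$, and write
$$R(\theta)\triangleq E\,r(\theta,Z),\qquad W\triangleq\sup_{\theta\in\Theta}|R(\theta)|.$$
A decision rule $\hat\theta$ is a measurable symmetric function of an i.i.d. sample $Z_1,\dots,Z_n$ from $P$. As in Siegel and Wagner (2023), the target is
$$\pi_{true}\triangleq E\,R\big(\hat\theta(Z_1,\dots,Z_n)\big).$$
An estimator $T$ computed from the same sample has $Bias(T)\triangleq E(T)-\pi_{true}$.

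Throughout, $n\ge5$, $M=\lfloor n/2\rfloor$, and $\log$ has base 2. We write $I\{\cdot\}$ for an indicator and $\|Y\|_2=(EY^2)^{1/2}$. An unadorned $\pi$ is the usual constant.

### 2.1. Stochastic Linear Programs

A *stochastic linear program of size $(d,m)$* has a nonempty bounded feasible set $\Theta\subset\mathbb R^d$, described by at most $m$ linear inequalities, and profit
$$r(\theta,z)=\min_{l=1,\dots,m}\{a_l(z)\cdot\theta+b_l(z)\},$$
where $a_l$ and $b_l$ are arbitrary measurable functions. The SAA rule returns the lexicographically smallest maximizer of $\sum_i r(\theta,Z_i)$. We measure problem size by
$$\kappa\triangleq 5d\log n+2d\log m .$$
Since $m$ enters only through its logarithm, exponentially many pieces are allowed. Examples include:

- The Newsvendor Model, with profit $p\min\{X,\theta\}-c\theta$, orders in a bounded interval, and any distribution of demand $X$.
- The contextual Newsvendor Model with orders $\theta\cdot V$ that are linear in a feature vector $V$ (Ban and Rudin 2019), with coefficients in a polytope. The linear model need not be correct.
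- Two-stage linear programs with a bounded first stage and finite recourse value. The pieces correspond to dual bases, so $\log m$ is at most linear in the size of the program.
- Combinatorial problems with a random linear objective over $K$ points of $\mathbb R^d$. Their convex hull needs at most $K^d+2d$ inequalities.

### 2.2. Doubled Samples

For $0\le j\le M$, the *$j$-doubled sample* is
$$(Z_1,Z_1,\dots,Z_j,Z_j,Z_{j+1},\dots,Z_{n-j}).$$
It has $n$ entries but uses only $n-j$ observations. Let $\pi_j$ be the expectation of $R(\hat\theta)$ when the rule is applied to this sample. Then $\pi_0=\pi_{true}$.

For $j\ge1$ we estimate $\pi_j$ as follows. Without looking at the data, partition $\{1,\dots,n\}$ into $\lceil n/j\rceil$ folds of size at most $j$. For each fold $F$, choose $j$ indices that include $F$, and choose $j$ further indices. Delete the first group, count the second group twice, and let $\hat\theta_F$ be the resulting decision. Define
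$$CV_j\triangleq\frac1n\sum_F\sum_{i\in F}r(\hat\theta_F,Z_i).$$
Since $\hat\theta_F$ is independent of the observations in $F$, we have $E(CV_j)=\pi_j$.

## 3. Extrapolation Removes the Bias to All Orders

We state the bias bound in Section 3.1 and derive it in Section 3.2. Section 3.3 bounds the sampling error, and Section 3.4 explains the role of doubling.

### 3.1. The Form of the Estimators

Fix an integer $L\ge1$ with $32L^2\le n$. For $i=1,\dots,L$, let
$$o_i=2i-1,\qquad j_i=\Big\lfloor\frac{n}{32L^2}\Big\rfloor o_i^2,\qquad w_i=\prod_{l\le L,\ l\ne i}\frac{o_l^2}{o_l^2-o_i^2}.$$
Let $\ell=\lfloor(M+1)/3\rfloor$. Our two estimators are
$$\hat\pi_L\triangleq\sum_{i=1}^L w_i\,CV_{j_i},\qquad \tilde\pi\triangleq\sum_{j=1}^{\ell}(-1)^{j+1}\binom{\ell}{j}CV_j .$$
The weights depend on neither the optimization problem nor the data.

**Theorem 1.** *For the SAA rule of any stochastic linear program of size $(d,m)$, and any distribution $P$,*
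$$|Bias(\hat\pi_L)|\le3W2^{\kappa-L}\qquad\text{and}\qquad|Bias(\tilde\pi)|\le Wn2^{\kappa}e^{-n/5}.$$

Thus each unit increase in $L$ halves the first bound, and $L=\lceil\kappa+k\log n\rceil$ gives bias at most $3Wn^{-k}$. The estimator $\tilde\pi$ has exponentially large weights. It serves to show how small the bias can be, and we make no claim about its variance.

### 3.2. The Derivation of the Bias Bound

Let $S$ be a finite set of possible observations. A *product function* on $S^n$ has the form $\prod_{i=1}^n\chi_i(z_i)$, where each $\chi_i$ is complex-valued and $|\chi_i|\le1$. For $g:S^n\to\mathbb C$, define
$$\|g\|_S\triangleq\inf\Big\{\sum_k|c_k|:\ g=\sum_kc_kg_k\text{ is a finite combination of product functions }g_k\Big\}.$$
This is the projective tensor norm. It satisfies $\|gg'\|_S\le\|g\|_S\|g'\|_S$. For a function $f$ of $n$ observations and $\eta\ge0$, let
$$N_\eta(f)\triangleq\sup_{|S|\le2n}\ \inf\{\|g\|_S:\ |f-g|\le\eta\text{ on }S^n\},\qquad N(f)\triangleq N_0(f).$$
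We show that $N(R\circ\hat\theta)$ controls the bias, and then that it is polynomial in $n$.

**3.2.1. Auxiliary Results to Prove Theorem 1.** Lemma 1 collects the properties of the nodes and weights.

**Lemma 1.** *The following hold.*

- *$\sum_iw_i\,q(j_i)=q(0)$ for every polynomial $q$ of degree less than $L$.*
- *$|w_i|\le4/(\pi o_i)$ and $\sum_i|w_i|\le2+\ln L$.*
- *$j_i\ge no_i^2/(64L^2)$ and $j_L\le M/4$.*
- *Computing $\hat\pi_L$ requires at most $80L^2$ applications of the rule.*

Lemma 2 describes the effect of doubling on a product function. The value $s=0$ corresponds to two independent observations, and $s=1$ to one observation used twice.

**Lemma 2.** *Let $U$ and $U'$ be complex random variables of modulus at most 1, with means $a$ and $b$. Then $|ab+s(E(UU')-ab)|\le1$ for every complex $s$ with $|s|\le1$.*

A *comparison* is a function $I\{\sum_ig(z_i)>t\}$ or $I\{\sum_ig(z_i)\ge t\}$, where $g$ is real-valued and $t\in\mathbb R$. Lemma 3 bounds its norm regardless of how close the sum can come to $t$.

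**Lemma 3.** *If $|S|\le2n$, every comparison has $\|\cdot\|_S$ at most $n^2$.*

**3.2.2. Main Propositions.** The first proposition applies to every decision rule. The second is where linear programming enters.

**Proposition 1.** *Let $f=R\circ\hat\theta$ for any decision rule. For every $\eta\ge0$,*
$$|Bias(\hat\pi_L)|\le3\cdot2^{-L}N_\eta(f)+(3+\ln L)\eta,\qquad|Bias(\tilde\pi)|\le ne^{-n/5}N(f).$$

**Proposition 2.** *Let $\hat\theta$ be the SAA rule of a stochastic linear program of size $(d,m)$. For every bounded function $\varphi$ on $\Theta$, $N(\varphi\circ\hat\theta)\le2^\kappa\sup|\varphi|$.*

Theorem 1 follows by taking $\varphi=R$ and $\eta=0$. Since $\varphi$ is arbitrary, the held-out observations may also be scored by another criterion, such as the indicator of a stockout, with the analogous guarantee.

### 3.3. The Sampling Error

In this subsection we consider a stochastic linear program with $0\le r\le1$. Let $\theta^*$ maximize $R$, and let $\Delta(\theta)=R(\theta^*)-R(\theta)$. We use the Bernstein condition (Bartlett and Mendelson 2006): for some $B\ge1$ and $\beta\in[0,1]$,
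$$E\big[(r(\theta^*,Z)-r(\theta,Z))^2\big]\le B\,\Delta(\theta)^\beta\quad\text{for all }\theta\in\Theta. \tag{1}$$
Condition (1) always holds with $B=1$ and $\beta=0$. It holds with $\beta=2/\gamma$ if $r$ is uniformly Lipschitz in $\theta$ and $\Delta(\theta)$ is at least a positive multiple of $|\theta-\theta^*|^\gamma$, for some $\gamma\ge2$. For example, $\beta=1$ for a Newsvendor whose demand density is continuous and positive at the optimal order.

**Lemma 4.** *If (1) holds and $\kappa\le n$, the SAA decision from a $j$-doubled sample satisfies $\|\Delta(\hat\theta)\|_2\le17B(\kappa/n)^{1/(2-\beta)}$ for every $0\le j\le M$.*

**Theorem 2.** *If (1) holds and $\kappa\le L\le\sqrt{n/32}$, then*
$$\Big\|\hat\pi_L-\pi_{true}-\frac1n\sum_{i=1}^n\big(r(\theta^*,Z_i)-R(\theta^*)\big)\Big\|_2\le130B\,\frac{L}{\sqrt n}\Big(\frac\kappa n\Big)^{\beta/(4-2\beta)}.$$
*The same bound holds when $\pi_{true}$ is replaced by $R(\hat\theta)$, the expected profit of the decision actually taken.*

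Substituting one choice of $L$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Fix $(d,m)$, let $0\le r\le1$, and take $L=\lceil\log^2n\rceil$. As $n\to\infty$, the estimator $\hat\pi_L$ uses $O(\log^4n)$ solves. Uniformly in $P$, its absolute bias is at most $n^{-\log n+O(1)}$ and its root mean squared error is $O(n^{-1/2}\log^2n)$. If (1) holds with some $\beta>0$, then $\sqrt n(\hat\pi_L-\pi_{true})$ converges in distribution to a centered normal with variance $Var[r(\theta^*,Z)]$.*

### 3.4. Interpretation of Doubling

Ordinary cross validation changes the sample size. For the Newsvendor this changes the rank $\lceil n(1-c/p)\rceil$ of the order, which produces the sawtooth in Figure 8 of Siegel and Wagner (2023). Product functions show the same obstacle. If every $\chi_i$ equals a constant $\omega$ of modulus one, deleting $j$ observations multiplies the product by $\omega^{-j}$, an oscillation that low-degree polynomials cannot follow. Doubling leaves this product unchanged.

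For a general product function, each doubling introduces a covariance. By Lemma 2, that covariance can be large only when the product of means is small, so its effect stays bounded even at complex doubling rates. This is the regularity that we extrapolate. It comes from the sampling scheme, which is why no density is needed.

## 4. Exact Results for a Two-Point Distribution of Demand

The next example shows that standard estimators do not share the guarantee of Theorem 1, and that no estimator can have superexponentially small bias. Let $p=2$, $c=1$, $\Theta=[0,1]$, and $n=2k$. Let demand equal 0 with probability $u$, and 1 otherwise.

**Proposition 3.** *In this model, $\pi_{true}=(1-2u)\Pr(Bin(n,u)<k)$. Furthermore:*

- *At $u=1/2$, both the naive estimator and the spacing-adjusted estimator of Siegel and Wagner (2023) have bias $(1+o(1))/\sqrt{2\pi n}$.*
- *Leave-one-out cross validation has bias $u(1-2u)\Pr(Bin(n-1,u)=k-1)$, which has order $1/n$ at $u=1/2-n^{-1/2}$.*
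- *Every estimator has absolute bias at least $4^{-n}$ for some $u$.*

The first statement does not conflict with the theorem of Siegel and Wagner (2023), which assumes a density.

## 5. Smoothness Does Not Make the Bias Removable

One might expect Theorem 1 to extend to all concave programs of fixed dimension, or at least to the smooth ones. It fails already for a firm that chooses two production quantities, faces random prices, and has a known convex cost $C$:
$$r(\theta,z)=z\cdot\theta-C(\theta),\qquad\theta\in[0,1]^2,\quad z\in[0,1]^2. \tag{2}$$

**Theorem 3.** *There is an infinitely differentiable convex function $C:[0,1]^2\to[0,1]$ such that, for every $n\ge5$, every SAA rule for (2), and every estimator $T$,*
$$\sup_P|Bias(T)|\ge\frac1{25n}.$$
*For each $n\ge5$, the same bound holds for a piecewise linear convex $C$ for which (2) is a stochastic linear program of size $(2,n^{6n})$.*

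The distributions that prove this bound depend on $n$, so the theorem is compatible with corrections that hold pointwise under regularity conditions. It shows that those corrections cannot be made uniform.

The second statement locates the limit of Theorem 1. The bias can be made exponentially small whenever $\kappa\le n/4$, while there are linear programs with $\kappa\le26n\log n$ for which it cannot be made smaller than order $1/n$.

## 6. Extensions to Other Decision Rules

Proposition 1 applies without changing the estimators. Part (a) below addresses the finite decision sets of Kleywegt et al. (2002), and part (d) addresses the weighted orders of Ban and Rudin (2019) and Bertsimas and Kallus (2020).

**Proposition 4.** *Let $f=R\circ\hat\theta$.*

*(a) For SAA over $K$ decisions, with arbitrary profits and ties broken in a fixed order, $N(f)\le WKn^{2K-2}$.*

*(b) If an algorithm accesses the data only through at most $D$ adaptively chosen comparisons, then $N(f)\le W(2n^2)^D$.*

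*(c) If $\Theta=[0,1]$, each $r(\cdot,z)$ is continuous and concave, and $\hat\theta$ is the smallest SAA maximizer, then $N(f)\le5Wn^2$.*

*(d) Let $Z=(V,X)$, with features $V$ in any space and demand $X\in[0,1]$. At feature value $v$, let the Newsvendor order the smallest $y\ge0$ such that*
$$\sum_i\omega_i(v)\big(I\{X_i\le y\}-(1-c/p)\big)\ge0.$$
*If $\omega_i(v)$ is a fixed nonnegative function of $(v,V_i)$, then $N(f)\le pn^2$. If $\omega_i(v)$ indicates the $k$ nearest neighbors of $v$, with ties included, then $N(f)\le2pn^7$.*

*(e) Let $\Theta\subset\mathbb R^d$ be a polytope of diameter at most 1, described by at most $m$ inequalities. If each $r(\cdot,z)$ is 1-Lipschitz and $\mu$-strongly concave, then the SAA rule satisfies*
$$|Bias(\hat\pi_L)|\le3W9^{d^2}2^{\kappa-L/2}+2(3+\ln L)\mu^{-1/2}2^{-L/(8d^2)}.$$

In each case, with the other parameters fixed, $L=\lceil\log^2n\rceil$ gives bias smaller than every power of $n$. Part (c) shows that two is the smallest dimension in which Theorem 3 can hold. Part (d) has no dependence on the number of features. Part (e) still removes all orders when $\mu$ is any fixed negative power of $n$, so a very small quadratic penalty removes the obstruction in Theorem 3, although it changes the decision rule.

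## 7. Conclusion

For stochastic linear programs, the bias that comes from choosing and evaluating a decision on the same data can be removed to all orders, for every distribution, using polylogarithmically many solves. This gives a positive answer for discrete demand, for contextual orders, and for a broad class of optimization problems. For general smooth concave programs, even the first order cannot be removed uniformly.

Our constants are conservative. The requirements $L>\kappa$ and $n\ge32L^2$ make the guarantee for $\hat\pi_L$ informative only in large samples, and we have not studied its small-sample performance. Two theoretical questions remain. We do not know whether $1/n$ is the exact worst-case order for concave programs of fixed dimension. We also do not know whether the exponential dependence on $K$ in Proposition 4(a) can be avoided.

## Appendix. Proofs

**Proof of Lemma 1.** The $w_i$ are the Lagrange weights for evaluation at zero from the nodes $j_i$, which gives the first assertion.

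For the second, divide the identity $\cos(\pi x/2)=\prod_{l\ge1}(1-x^2/o_l^2)$ by its $i$-th factor and let $x\to o_i$. This gives
$$\prod_{l\ge1,\ l\ne i}|1-o_i^2/o_l^2|=\pi o_i/4.$$
The factors with $l>L$ lie in $(0,1)$, so $1/|w_i|\ge\pi o_i/4$. Hence $\sum_i|w_i|\le(4/\pi)(1+\tfrac12\ln(2L))\le2+\ln L$.

The lower bound on $j_i$ follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Since $n\ge2L$,
$$j_L\le\frac n8\Big(1-\frac1{2L}\Big)^2\le\frac{n-1}8\le\frac M4.$$
Finally, $\sum_i\lceil n/j_i\rceil\le L+64L^2\sum_{i\ge1}o_i^{-2}=L+8\pi^2L^2\le80L^2$. □

**Proof of Lemma 2.** By the Cauchy–Schwarz inequality,
$$|E(UU')-ab|=|E[(U-a)(U'-b)]|\le\sqrt{(1-|a|^2)(1-|b|^2)}\le1-|ab|.$$
The triangle inequality completes the proof. □

**Proof of Lemma 3.** On the finite set $S^n$, a weak inequality can be made strict by lowering $t$ slightly. Subtracting $t/n$ from $g$ then lets us write the comparison as $I\{\lambda\cdot g>0\}$, where $\lambda\in\mathbb Z^S$ is the vector of counts of the sample.

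Consider the following system in an unknown $x\in\mathbb R^S$. For each count vector $\lambda$, require $\lambda\cdot x\ge1$ if $\lambda\cdot g>0$, and $\lambda\cdot x\le0$ otherwise. A multiple of $g$ is feasible. The rows include $n$ times every unit vector, so the system has a basic feasible solution. Multiply that solution by the absolute determinant of its basis, which is a positive integer. By Cramer's rule we obtain an integer solution $x$ whose entries are, up to sign, determinants of order $|S|$ with rows of $\ell_1$-norm at most $n+1$. Thus the comparison equals $I\{\sum_ix(z_i)>0\}$, and
$$\Big|\sum_ix(z_i)\Big|\le G\triangleq n(n+1)^{2n}.$$

Expand the indicator of $\{1,\dots,G\}$ in characters of the integers modulo $q=2G+1$. The constant coefficient is at most $1/2$. For $1\le|k|\le G$, summing a geometric series bounds the $k$-th coefficient in modulus by $1/(q\sin(\pi|k|/q))\le1/(2|k|)$. Each character, evaluated at $\sum_ix(z_i)$, is a product function. The norm is therefore at most
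$$\tfrac32+\ln G\le\tfrac32+(2n+1)\ln(n+1)\le n^2,$$
where the last inequality uses $n\ge5$. □

**Proof of Proposition 1.** *Step 1: a ghost sample.* Draw $M$ blocks of four observations each, and one extra observation if $n$ is odd, all i.i.d. from $P$. Condition on these observations, and let $S$ be their set of values. Then $|S|\le2n$.

For block $k$, let $Q_k$ be its empirical distribution. Let $A_k$ be the law of an ordered pair drawn from the block without replacement, and let $D_k$ be the law of one draw repeated twice. Then $Q_k\otimes Q_k=\frac34A_k+\frac14D_k$. Consequently, for complex $t$,
$$(1-t)A_k+tD_k=Q_k\otimes Q_k+\frac{4t-1}3\,(D_k-Q_k\otimes Q_k). \tag{3}$$
For $g:S^n\to\mathbb C$, define the multi-affine polynomial
$$\Phi_g(t_1,\dots,t_M)=\int g\ d\bigotimes_{k=1}^M\big((1-t_k)A_k+t_kD_k\big),$$
where the last argument of $g$ is fixed at the extra observation if $n$ is odd. Let $\rho_g(j)$ be the average of $\Phi_g$ over all zero-one vectors with exactly $j$ ones.

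Unconditionally, a draw from $A_k$ is a pair of independent observations from $P$, and a draw from $D_k$ is one observation repeated. The blocks are independent and $f$ is symmetric, so
$$E\,\rho_f(j)=\pi_j,\qquad0\le j\le M. \tag{4}$$

*Step 2: a bound on coefficients.* If $|t|\le1/2$, then $|(4t-1)/3|\le1$. For a product function $g$, the value $\Phi_g(t,\dots,t)$ factors over the blocks. By (3) and Lemma 2, every factor has modulus at most 1. By linearity, for every $g$,
$$|\Phi_g(t,\dots,t)|\le\|g\|_S\qquad\text{whenever }|t|\le1/2.$$
Write $\Phi_g(t,\dots,t)=\sum_{h=0}^Mc_ht^h$. Cauchy's estimate gives $|c_h|\le2^h\|g\|_S$. A fixed set of $h$ blocks lies in a uniformly chosen set of $j$ blocks with probability $\binom jh/\binom Mh\le(j/M)^h$. Therefore
$$\rho_g(j)=\sum_{h=0}^Mc_h\binom jh\Big/\binom Mh. \tag{5}$$

*Step 3: the estimator $\hat\pi_L$.* The terms of (5) with $h<L$ are polynomials in $j$ of degree less than $L$, and are extrapolated exactly. The other terms vanish at $j=0$. By Lemma 1, $2j_i/M\le\frac12(o_i/o_L)^2$. Hence
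$$\Big|\sum_iw_i\rho_g(j_i)-\rho_g(0)\Big|\le\|g\|_S\sum_i|w_i|\sum_{h\ge L}\Big(\frac{2j_i}M\Big)^h\le\|g\|_S\sum_i\frac4{\pi o_i}\,2^{1-L}\frac{o_i^2}{o_L^2}\le3\cdot2^{-L}\|g\|_S,$$
because $\sum_io_i=L^2\le o_L^2$.

Each $\rho_g(j)$ is the integral of $g$ against a probability measure. If $|f-g|\le\eta$ on $S^n$, replacing $g$ by $f$ on the left therefore costs at most $(1+\sum_i|w_i|)\eta$. Taking the infimum over $g$ shows that, for every realization of the ghost sample,
$$\Big|\sum_iw_i\rho_f(j_i)-\rho_f(0)\Big|\le3\cdot2^{-L}N_\eta(f)+(3+\ln L)\eta.$$
Taking expectations and using (4) proves the first bound.

*Step 4: the estimator $\tilde\pi$.* Take $g=f$. Up to sign, $\sum_{j=1}^\ell(-1)^{j+1}\binom\ell j\rho_f(j)-\rho_f(0)$ is the $\ell$-th forward difference of $\rho_f$ at zero. By (5), this difference equals $c_\ell/\binom M\ell$, so its modulus is at most $N(f)2^\ell/\binom M\ell$.

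The index $\ell=\lfloor(M+1)/3\rfloor$ gives a largest term of the sum $\sum_{h=0}^M\binom Mh2^{-h}=(3/2)^M$. Thus
$$2^\ell\Big/\binom M\ell\le(M+1)(2/3)^M\le ne^{-n/5},$$
where we used $M\ge(n-1)/2$, $\ln(3/2)>2/5$, and $(M+1)\sqrt{3/2}\le n$. Taking expectations completes the proof. □

**Proof of Proposition 2.** Fix $S=\{z^1,\dots,z^K\}$ with $K\le2n$. Let $\lambda$ range over the finitely many count vectors of samples in $S^n$. The SAA problem is to maximize $\lambda\cdot s$ over
$$\mathcal Q=\{(\theta,s)\in\mathbb R^{d+K}:\ \theta\in\Theta,\ \ s_k-a_l(z^k)\cdot\theta\le b_l(z^k)\text{ for all }k,l\}.$$
This polyhedron contains no line and does not depend on $\lambda$. A *basis* is a set of $d+K$ linearly independent constraints. Its *multipliers* are the coefficients that express the objective vector in terms of its constraint normals.

*Step 1: perturbing the objective.* Replace the objective by
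$$\lambda\cdot s-\sum_{i=1}^d\delta^i\theta_i+\sum_{k=1}^K\delta^{d+k}s_k,\qquad\delta>0. \tag{6}$$
It is bounded above on $\mathcal Q$. The unique lexicographic maximizer of $(\lambda\cdot s,-\theta,s)$ over $\mathcal Q$ is a vertex, and its $\theta$-part is $\hat\theta$. For all sufficiently small $\delta$, this is the unique optimal vertex for (6). Each multiplier of each basis is a nonzero polynomial in $\delta$. We may therefore fix one $\delta$, small enough for every $\lambda$, at which no multiplier vanishes.

*Step 2: perturbing the constraints.* Add $\varepsilon^i$ to the right side of the $i$-th constraint. At a basic solution, the slack of each nonbasic constraint is then a nonzero polynomial in $\varepsilon$. For sufficiently small $\varepsilon>0$, each vertex of the perturbed polyhedron thus has exactly one basis. By continuity, each such basis is also feasible for $\mathcal Q$. Fix such an $\varepsilon$, and let $\mathcal B$ be this set of bases. For $J\in\mathcal B$, let $\theta_J\in\Theta$ be the $\theta$-part of its unperturbed basic solution.

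For each $\lambda$, exactly one $J\in\mathcal B$ has all multipliers positive. Indeed, the perturbed problem has an optimal vertex, whose basis has nonnegative and hence positive multipliers. Positive multipliers make a vertex the unique optimum, so there is no second such basis. This basis is both primal and dual feasible for (6) over $\mathcal Q$, so $\theta_J=\hat\theta$. It follows that
$$\varphi(\hat\theta)=\sum_{J\in\mathcal B}\varphi(\theta_J)\,I\{\text{all multipliers of }J\text{ are positive}\}. \tag{7}$$

*Step 3: counting comparisons.* Suppose that $J$ contains $e_0$ constraints of $\Theta$ and $e_k$ constraints involving $s_k$. Linear independence requires $e_k\ge1$ for $k\ge1$, and
$$e_0+\sum_{k\ge1}(e_k-1)=d.$$
If $e_k=1$, the corresponding multiplier is $\lambda_k+\delta^{d+k}$, which is always positive. The number of other multipliers is $e_0+\sum_{k\ge1:\,e_k\ge2}e_k\le2d$. Each is an affine function of $\lambda$, so the indicator that it is positive is a comparison. By Lemma 3, each indicator in (7) has norm at most $n^{4d}$.

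*Step 4: counting bases.* Eliminating $s$ from the perturbed equations of $J$ leaves $d$ independent equations in $\theta$. Each is a constraint of $\Theta$, or an equality between two pieces belonging to one $z^k$. There are at most $m+2n\binom m2\le nm^2$ possible equations. The $d$ equations determine $\theta$. Feasibility then determines each $s_k$ as the minimum of its perturbed pieces, and the resulting vertex determines $J$. Hence $|\mathcal B|\le(nm^2)^d$.

Equation (7) now gives $\|\varphi\circ\hat\theta\|_S\le(nm^2)^dn^{4d}\sup|\varphi|=2^\kappa\sup|\varphi|$. □

**Proof of Lemma 4.** Write $g_\theta=r(\theta^*,\cdot)-r(\theta,\cdot)$. The doubled sample consists of $n-j$ independent observations with weights $\omega_i\in\{1,2\}$ that sum to $n$. Optimality gives $\sum_i\omega_ig_{\hat\theta}(Z_i)\le0$.

As in the preceding proof, $\hat\theta$ is the $\theta$-part of a vertex. It is therefore the unique solution of $d$ equations, each a constraint of $\Theta$ or an equality between two pieces of one observation. Index these systems by constraint, observation, and piece numbers. There are at most $(nm^2)^d$ systems. For each one, let $\theta'$ be its solution if that is unique and lies in $\Theta$, and let $\theta'=\theta^*$ otherwise.

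Condition on the at most $d$ observations that define $\theta'$. They contribute at most $4d\le\kappa$ to $\sum_i\omega_i(\Delta(\theta')-g_{\theta'}(Z_i))$. The remaining terms are independent, centered, and bounded by 4, with total variance at most $2nB\Delta(\theta')^\beta$. Bernstein's inequality shows that, with probability at least $1-e^{-\kappa}$,
$$n\Delta(\theta')-\sum_i\omega_ig_{\theta'}(Z_i)\le2\sqrt{nB\Delta(\theta')^\beta\kappa}+4\kappa.$$
By a union bound, this holds at $\theta'=\hat\theta$ except with probability at most $(nm^2)^de^{-\kappa}\le n^{-4}$. When it holds, either $\Delta(\hat\theta)\le8\kappa/n$ or $\Delta(\hat\theta)^{2-\beta}\le16B\kappa/n$. In both cases $\Delta(\hat\theta)\le16B(\kappa/n)^{1/(2-\beta)}$. Since $\Delta\le1$, the exceptional event adds at most $n^{-2}$ to the norm, which proves the bound. □

**Proof of Theorem 2.** Let $x=(\kappa/n)^{\beta/(4-2\beta)}$. The bound in Lemma 4 equals $\epsilon\triangleq17Bx\sqrt{\kappa/n}$. By (1) and Jensen's inequality, each decision $\hat\theta_F$ satisfies, for an independent $Z$,
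$$\|g_{\hat\theta_F}(Z)\|_2\le(B\epsilon^\beta)^{1/2}\le\sqrt{17}\,Bx.$$
Let $\bar r=n^{-1}\sum_ir(\theta^*,Z_i)$. Then
$$\bar r-CV_j=\sum_F\frac{|F|}n\Delta(\hat\theta_F)+\frac1n\sum_F\sum_{i\in F}\big(g_{\hat\theta_F}(Z_i)-\Delta(\hat\theta_F)\big).$$
Given $\hat\theta_F$, the terms in the inner sum are independent and centered. Also, $\sum_F\sqrt{|F|}\le\sqrt{n\lceil n/j\rceil}\le n\sqrt{2/j}$. The triangle inequality over folds gives
$$\|CV_j-\bar r\|_2\le\epsilon+Bx\sqrt{34/j}.$$
Lemma 1 gives $\sum_iw_i=1$ and
$$\sum_i\frac{|w_i|}{\sqrt{j_i}}\le\frac{32L}{\pi\sqrt n}\sum_{i\ge1}o_i^{-2}=\frac{4\pi L}{\sqrt n}.$$
Therefore $\|\hat\pi_L-\bar r\|_2\le(2+\ln L)\epsilon+74BxL/\sqrt n$.

By Lemma 4 with $j=0$, both $\pi_{true}$ and $R(\hat\theta)$ are within $\epsilon$ of $R(\theta^*)$ in $\|\cdot\|_2$. Since $\kappa\le L$ and $3+\ln L\le3\sqrt L$, we have $(3+\ln L)\epsilon\le51BxL/\sqrt n$. Adding these bounds completes the proof. □

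**Proof of Proposition 3.** The SAA order is 1 if the sample contains fewer than $k$ zeros, and is 0 otherwise. Since $R(1)=1-2u$ and $R(0)=0$, the formula for $\pi_{true}$ follows.

At $u=1/2$ we have $\pi_{true}=0$. The naive estimate is distributed as $\max\{0,1-2Bin(n,1/2)/n\}$, whose mean is $(1+o(1))/\sqrt{2\pi n}$. The adjustment subtracts $(X_{(k+s)}-X_{(k-s)})/(4s)$, with $s$ of order $n^{2/3}$. This is $O(n^{-2/3})$, so it does not change the leading term.

With $n-1$ observations, the critical rank is still $k$. The leave-one-out formula follows from
$$\Pr(Bin(n-1,u)<k)-\Pr(Bin(n,u)<k)=u\Pr(Bin(n-1,u)=k-1).$$
At $u=1/2-n^{-1/2}$, the last probability has order $n^{-1/2}$ by Stirling's formula.

Finally, the expectation of any estimator is a polynomial in $u$ of degree at most $n$. The polynomial $\pi_{true}$ has degree $n+1$, with leading coefficient of modulus $2\binom{n-1}{k-1}\ge2$. By Chebyshev's theorem, a monic polynomial of degree $n+1$ has modulus at least $2^{-2n-1}$ somewhere on $[0,1]$. This proves the last assertion. □

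**Proof of Theorem 3.** *Step 1: encoding a sample by its mean.* For each $n\ge5$, choose a prime $q$ with $n^2\le q\le2n^2$, and put $\zeta=1/(100n)$. Assign to the points of $\mathbb F_q^2$ numbers $\psi(x,y)$ in the interval $(1/(100(n+1)),\zeta)$ that are linearly independent over the rationals. An average of $n$ such numbers determines the corresponding multiset of points.

Let $\mathcal E_n$ be the set of these averages, so that $|\mathcal E_n|\le q^{2n}$. For $s\in\mathcal E_n$, let $b(s)=0$ if some polynomial over $\mathbb F_q$ of degree at most $n-2$ passes through all points of the multiset, and let $b(s)=1$ otherwise.

Call a continuous convex cost $C$ *$n$-admissible* if $C\ge0$, $C(\theta_1,0)=0$ for all $\theta_1$, and, for every $s\in\mathcal E_n$, every maximizer of $s\theta_2-C(\theta)$ has $\theta_1=b(s)$.

*Step 2: the lower bound for an admissible cost.* For a polynomial $u$ over $\mathbb F_q$ and $\delta\in[0,1]$, define $P_{u,\delta}$ as follows. With probability $\delta$, let $Z=(1,0)$. Otherwise let $Z=(0,\psi(x,u(x)))$, with $x$ uniform on $\mathbb F_q$.

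The second price is always at most $\zeta$. Comparing $\hat\theta$ with $(\hat\theta_1,0)$ in the SAA objective gives $0\le C(\hat\theta)\le\zeta$. The expected revenue from the second product also lies in $[0,\zeta]$. Thus
$$|\pi_{true}-\delta E(\hat\theta_1)|\le\zeta. \tag{8}$$

Let $\nu_0$ and $\nu_1$ be uniform on the polynomials of degree at most $n-2$ and at most $n-1$, respectively. For a statistic $T$, define
$$H_\delta(T)=E_{u\sim\nu_1}E_{P_{u,\delta}}(T)-E_{u\sim\nu_0}E_{P_{u,\delta}}(T).$$
Under either prior, the values of $u$ at any $n-1$ or fewer distinct arguments are independent and uniform. The two mixtures therefore agree on every sample that contains $(1,0)$. Consequently,
$$H_\delta(T)=(1-\delta)^nH_0(T). \tag{9}$$

When $\delta=0$, admissibility gives $\hat\theta_1=0$ under $\nu_0$. Under $\nu_1$, it gives $\hat\theta_1=1$ whenever the $n$ arguments are distinct and $u$ has degree exactly $n-1$. Hence
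$$H_0(\hat\theta_1)\ge1-\frac{\binom n2+1}q\ge\frac12.$$

Suppose that $T$ has absolute bias at most $\epsilon$ under all these distributions. Take $\delta=1/n$ and $\alpha=(1-1/n)^n\ge1/4$. By (8),
$$|H_0(T)|\le2(\epsilon+\zeta),\qquad|H_\delta(T)-\delta H_\delta(\hat\theta_1)|\le2(\epsilon+\zeta).$$
Applying (9) to both $T$ and $\hat\theta_1$ gives $\alpha/(2n)\le2(1+\alpha)(\epsilon+\zeta)$. Thus $\epsilon+\zeta\ge1/(20n)$, so $\epsilon\ge1/(25n)$. Randomized estimators are covered by averaging over their randomization.

*Step 3: one smooth cost that is admissible for all $n$.* The finite sets $\mathcal E_n$ lie in disjoint intervals that accumulate only at zero. There is therefore a smooth function $\gamma:(0,\infty)\to[0,1]$ that agrees with $b$ on every $\mathcal E_n$.

For $k\ge1$, choose a smooth $\phi_k\ge0$ with compact support in $(0,\infty)$ that is positive on $[2^{-k},2^{1-k}]$. Scale it so that all derivatives of orders $0,\dots,k+1$ of both $\phi_k$ and $\phi_k\gamma$ are bounded by $2^{-k}/10$. Let $a=\sum_k\phi_k$, which is positive on $(0,1]$. Extended by zero, both $a$ and $a\gamma$ are smooth on $\mathbb R$. They and their first two derivatives are bounded by $1/10$. Define
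$$v(\theta)=a(\theta_2)\theta_1-(a\gamma)(\theta_2),\qquad C(\theta)=\tfrac12\theta_2^2+v(\theta)^2.$$

On $[0,1]^2$ we have $|v|\le a\le1/10$ and $|\partial_2v|,|\partial_2^2v|\le1/5$. The second derivative of $C$ in direction $(\xi_1,\xi_2)$ is
$$\xi_2^2+2(a\xi_1+\xi_2\,\partial_2v)^2+4va'\xi_1\xi_2+2v\,\xi_2^2\,\partial_2^2v\ \ge\ 2(a\xi_1)^2-1.2|a\xi_1||\xi_2|+0.96\,\xi_2^2\ \ge\ 0.$$
Thus $C$ is convex. It takes values in $[0,1]$ and vanishes when $\theta_2=0$. For $s\in\mathcal E_n$, the unique maximizer of $s\theta_2-\theta_2^2/2-v^2$ has $\theta_2=s$ and $v=0$, so $\theta_1=\gamma(s)=b(s)$. Hence $C$ is $n$-admissible for every $n\ge5$.

*Step 4: a piecewise linear cost.* Fix $n$. Let $\eta$ be the minimum of $(s-s')^2/2$ over distinct $s,s'\in\mathcal E_n\cup\{0\}$, and define
$$C(\theta)=\max\Big\{0,\ \max_{s\in\mathcal E_n}\big(s\theta_2-\tfrac12s^2+\eta|\theta_1-b(s)|\big)\Big\}.$$
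The choice of $\eta$ gives $C(\theta_1,0)=0$ and $C(b(s),s)=s^2/2$. For every $\theta$ and every $s\in\mathcal E_n$,
$$s\theta_2-C(\theta)\le\tfrac12s^2-\eta|\theta_1-b(s)|,$$
and the value $s^2/2$ is attained at $(b(s),s)$. Thus $C$ is $n$-admissible. It has at most $2q^{2n}+1\le n^{6n}$ affine pieces, completing the proof. □

**Proof of Proposition 4.** Fix $S$ with $|S|\le2n$. We use Lemma 3 throughout, together with the fact that the norm of an integral is at most the integral of the norm.

(a) The indicator that a given decision is selected is a product of $K-1$ comparisons. Summing over the $K$ decisions gives the bound.

(b) The algorithm has at most $2^D$ possible sequences of answers. The indicator of each sequence is a product of at most $D$ comparisons, since the complement of a comparison is a comparison.

(c) For $0<t<1$, we have $\hat\theta>t$ exactly when the right derivatives at $t$ of the functions $r(\cdot,z_i)$ have positive sum. This is a comparison. The function $R$ is concave, and it is continuous by dominated convergence. Hence it is absolutely continuous, with $\int_0^1|R'|\le4W$. The identity
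$$R(\hat\theta)=R(0)+\int_0^1R'(t)I\{\hat\theta>t\}\,dt$$
gives $N(f)\le W+4Wn^2\le5Wn^2$.

(d) Let $y(v)$ be the order and $(V,X)$ a new observation. Then
$$f=E\int_0^1\big(pI\{X>t\}-c\big)I\{y(V)>t\}\,dt.$$
The first factor has modulus at most $p$. For fixed $v$ and $t$, we have $y(v)>t$ exactly when
$$\sum_i\omega_i(v)\big(1-c/p-I\{X_i\le t\}\big)>0.$$
For kernel weights this is one comparison. For nearest neighbors, sum over the at most $2n$ possible values $h$ of the $k$-th smallest distance to $v$. Each term is a product of three comparisons: fewer than $k$ distances are below $h$; at least $k$ distances are at most $h$; and the displayed inequality holds with weights that indicate distance at most $h$. The norm is therefore at most $2n\cdot n^6$.

(e) Let $0<\varepsilon\le1$. Choose an $\varepsilon$-net of $\Theta$ consisting of at most $(3/\varepsilon)^d$ points of its relative interior. For each $z\in S$, take a supporting affine function of $r(\cdot,z)$ at every net point, with slope of length at most 1. Their minimum $r'(\cdot,z)$ satisfies $r\le r'\le r+2\varepsilon$.

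Let $\theta'$ be the SAA decision for $r'$. Its sample mean profit under $r$ is within $2\varepsilon$ of the maximum. Strong concavity gives $|\theta'-\hat\theta|\le\eta\triangleq2\sqrt{\varepsilon/\mu}$, so $|R(\theta')-R(\hat\theta)|\le\eta$. The problem with profit $r'$ has size $(d,m')$ with $m'\le m(3/\varepsilon)^d$. Proposition 2, applied with $\varphi=R$, gives
$$N_\eta(f)\le W2^\kappa(3/\varepsilon)^{2d^2}.$$
Taking $\varepsilon=2^{-L/(4d^2)}$ in Proposition 1 completes the proof. □
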